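# Wavelet Monte Carlo: the sharp tail exponent of the running time in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Survival Wavelet Monte Carlo (sWMC) converts a draw from an initial density into a draw from a target density by a random number $N$ of jumps. We determine the worst-case tail of $N$ for the one-dimensional algorithm, run with exact coefficients at all scales and any compactly supported, continuously differentiable orthonormal wavelet. Suppose that the mass of the wavelet expansion of the difference between the densities decays geometrically in the scale, as it does under the regularity conditions of Gilks, Cironis and Barber. We prove that $\mathbb P(N\ge n)\le C\exp(-cn^{3/5})$. For every such wavelet we also construct a target satisfying those conditions, with a standard Normal initial density, for which $\mathbb P(N\ge n)\ge\exp(-Cn^{3/5})$. Hence the slowest of $P$ independent particles makes of order $(\log P)^{5/3}$ jumps in the worst case, however smooth the wavelet.

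**Keywords** Wavelet Monte Carlo · Running time · Stretched-exponential tail · Relative entropy · Bounded mean oscillation

## 1 Introduction

The cost of an exact sampling algorithm is usually random. On one processor, the mean cost per sample is often an adequate summary. When samples are generated in parallel, the computation ends only when the slowest is complete, so the tail of the cost matters too. For Rejection Sampling this tail is geometric, and the slowest of $P$ samples needs of order $\log P$ trials.

Wavelet Monte Carlo was introduced by Cironis (2019) and developed by Gilks et al. (2023), who emphasise its suitability for parallel computation. In its final form, sWMC, a particle drawn from an initial density $g_0$ is carried to a target density $g_1$ by jumps derived from the wavelet expansion of $g_1-g_0$. Gilks et al. show that the $L_1$ error from truncating this expansion decreases geometrically with the range of scales. They identify the number of jumps $N$ as a main determinant of efficiency, and leave its further study open.

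The mean of $N$ is governed by a Besov norm of $g_1-g_0$; for the connection with Besov spaces see Cironis (2019) and Gilks et al. (2023, Sect. 3.3). If the jump rate is bounded, then $N$ is dominated by a Poisson variable. However, the rate has a density in its denominator, and is typically unbounded. We know of no earlier general bound on the tail of $N$ beyond Markov's inequality.

Here we ask whether the geometric decay of the expansion gives $N$ a geometric tail. It does not. In one dimension, with exact coefficients and a compactly supported $C^1$ wavelet, it gives a tail of at most $C\exp(-cn^{3/5})$, and no such wavelet improves the exponent $3/5$.

The upper bound is proved by conditioning on a long run and estimating the relative entropy of the resulting flow of particles, in the manner of Donsker and Varadhan (1975). Like Lyons and Zheng (1988), we use martingales in both directions of time. The estimates are then combined through a paraproduct decomposition (Bony 1981) and a splitting of the kind discovered by Garnett and Jones (1978). The example for the lower bound is a wavelet analogue of a Riesz product.

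Section 2 collects the wavelet theory we need. Section 3 describes the algorithm and states the results. Sections 4 and 5 prove the upper bound, and Sect. 6 constructs the example. Section 7 treats parallel runs and finite ranges of scales, and Sect. 8 concludes. The Appendix contains the proof of the splitting lemma.

## 2 Wavelet theory

For $\lambda=(j,i)\in\mathbb Z^2$ write
$$\psi_\lambda(x)=2^{j/2}\psi(2^jx-i),\qquad j_\lambda=j,\qquad \ell_\lambda=2^{-j},\qquad I_\lambda=2^{-j}[i,i+a].$$
We assume throughout that the real mother wavelet $\psi$ satisfies two conditions.

- (i) $\psi$ is continuously differentiable, vanishes outside $[0,a]$, and has integral zero.
- (ii) The functions $\psi_\lambda$ form an orthonormal basis of $L_2(\mathbb R)$.

These hold for the Daubechies wavelets with at least three vanishing moments. We write $\tilde f_\lambda=\int f\psi_\lambda$, and $\lambda\sim\mu$ if $I_\lambda$ meets $I_\mu$. The notation $x\lesssim y$ means $x\le Cy$. Unless otherwise stated, the positive constants $c,C$ depend only on $\psi$.

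Let $g_0,g_1$ be probability densities on $\mathbb R$ and let $h=g_1-g_0$. Define
$$w_\lambda=\tilde h_\lambda\psi_\lambda,\qquad \beta_\lambda=\int w_\lambda^+=\int w_\lambda^-,\qquad \beta=\sum_\lambda\beta_\lambda ,$$
where the superscripts denote positive and negative parts. Our condition on the densities is the following.

- (iii) $h\in L_2(\mathbb R)$, and $\sum_\lambda2^{\gamma|j_\lambda|}\beta_\lambda<\infty$ for some $\gamma>0$.

Under (iii), the series $\sum w_\lambda$ converges absolutely in $L_1$ to $h$.

Gilks et al. (2023) assume that $|h|$ and $|h'|$ are $O((1+|x|)^{-s})$ for some $s>1$. This implies (iii). For $j\ge0$, integration by parts gives $\sum_i\beta_{ji}\lesssim2^{-j}\|h'\|_1$. For $j<0$, since $\int h=0$, we may subtract $\psi(-i)$ from $\psi(2^jx-i)$ to obtain $\sum_i\beta_{ji}\lesssim\int|h(x)|\min(1,2^j|x|)\,dx$, which also decays geometrically.

Let $f_I$ be the average of $f$ over an interval $I$, and let $\|f\|_*=\sup_I|f-f_I|_I$ be the seminorm of bounded mean oscillation. For a family of coefficients $d=(d_\lambda)$, put $S(d)=(\sum d_\lambda^2\psi_\lambda^2)^{1/2}$. We use three standard facts.

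**(F1)** If $G$ is integrable and $f$ is bounded, then
$$\|G\|_1\lesssim\|S(\tilde G)\|_1,\qquad \Big|\int Gf\Big|\lesssim\|S(\tilde G)\|_1\|f\|_* .$$
This is the wavelet characterisation of the Hardy space $H^1$ (Meyer 1992, Chap. 5), together with the duality theorem of Fefferman and Stein (1972). An integrable function is determined by its coefficients, because the wavelet series of a compactly supported $C^1$ function converges uniformly.

**(F2)** If $f$ is a finite wavelet sum and $\sum_{I_\lambda\subset I}\tilde f_\lambda^2\le|I|$ for every interval $I$, then $\|f\|_*\lesssim1$ (Meyer 1992, Chap. 5).

**(F3)** Let $\Theta(y)=e^{|y|}-1-|y|$. If $f\in L_2$ and $\|f\|_*\lesssim1$, then $\int\Theta(\varepsilon f)\lesssim\varepsilon^2\int f^2$ for $0<\varepsilon\le c$.

To see (F3), take the maximal dyadic intervals on which $|f|$ has average greater than 1. These averages are at most 2, the total length of the intervals is at most $\int f^2$, and $|f|\le1$ almost everywhere outside them. On each interval apply the inequality of John and Nirenberg (1961), which bounds the average of $\exp(c|f-f_I|/\|f\|_*)$ by a constant.

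We also need the following instance of the Garnett–Jones splitting. It is proved in the Appendix.

**Lemma 1** *Let $f=\sum s_\lambda\ell_\lambda^{1/2}\psi_\lambda$ be a finite sum involving at most $L$ different scales, with $|s_\lambda|\le1$. For every $\sigma>0$ we can write $f=f_1+f_2$, where*
$$\|f_1\|_\infty\lesssim\sigma L+1/\sigma,\qquad\|f_2\|_*\lesssim1/\sigma .$$

## 3 Wavelet Monte Carlo

### 3.1 The sWMC algorithm

Define
$$g_t=g_0+th,\qquad H=\sum_\lambda w_\lambda^-,\qquad \check H=\sum_\lambda w_\lambda^+=H+h .$$
When $\beta_\lambda>0$, let $\nu_\lambda^\pm=w_\lambda^\pm/\beta_\lambda$, and write $\nu_\lambda^\pm(f)=\int f\nu_\lambda^\pm$. The algorithm of Gilks et al. (2023, Sect. 5.1) is then as follows.

**Step 0:** Draw $x$ from $g_0$ and start the clock at time 0.

**Step 1:** Wait at $x$, with hazard of departure $H(x)/g_t(x)$ at time $t$. An infinite hazard means immediate departure. If time 1 is reached first, return $x$.

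**Step 2:** Choose a *vehicle* $\lambda$ with probability $w_\lambda^-(x)/H(x)$.

**Step 3:** Replace $x$ by a draw from $\nu_\lambda^+$, and go to Step 1.

Let $N$ be the number of jumps. The $k$th jump occurs at time $t_k$, uses vehicle $\lambda_k$, and takes the particle from $X_{k-1}$ to $X_k$.

### 3.2 Main results

**Theorem 2** *Under conditions (i)–(iii), there are constants $c,C>0$, depending only on $\psi$, on $\gamma$ and on an upper bound for the sum in (iii), such that*
$$\mathbb P(N\ge n)\le C\exp(-cn^{3/5}),\qquad n\ge1 .$$

**Theorem 3** *Let $\psi$ satisfy (i)–(ii) and have $r\ge1$ continuous derivatives. Let $g_0$ be the standard Normal density and let $0<\delta<1$. There is a strictly positive density $g_1\in C^r(\mathbb R)$ such that $|h^{(k)}|\le g_0^{1-\delta}$ for $0\le k\le r$ and, with $C$ depending on $\psi,r,\delta$,*
$$\mathbb P(N\ge n)\ge\exp(-Cn^{3/5}),\qquad n\ge1 .$$

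The pair in Theorem 3 satisfies the decay condition of Gilks et al., and hence (iii). Thus $N$ has finite moments of every order under that condition, but need not have any exponential moment.

### 3.3 Remarks on the exponent

The following heuristic motivates the example; it is not used in the proofs. Build the target as a product of $L$ oscillating factors of amplitude $1/m$, one at each of $L$ scales. A particle then moves through about $m^2$ scales at each jump, with a drift towards fine scales of relative size $1/m$.

To keep the particle in the middle scales, one must cancel the drift and confine the remaining random walk. These cost about $m^{-2}$ and $(m^2/L)^2$ per jump in log-probability, and the costs balance when $L=m^3$. Smoothness forces the whole structure to have mass $e^{-CL}$. A run of length $n$ therefore has probability about $\exp\{-C(L+nL^{-2/3})\}$, which is largest when $L$ is of order $n^{3/5}$.

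## 4 Conditioning on a long run

In this section, and until the end of Sect. 5, we assume that $g_0$ and $g_1$ are strictly positive. Put $\hat H=\max(H,\check H)=H+h^+$ and $\pi=h^+/\hat H$, with $0/0=0$.

**Lemma 4**

*(a) Jumps with vehicle $\lambda$ occur with intensity at most $\beta_\lambda$ per unit time. Hence $\mathbb EN\le\beta$.*

*(b) The time reversal of a run is a run of sWMC from $g_1$ to $g_0$.*

*(c) $\mathbb E\exp\{\frac16\sum_{k=1}^{N-1}\pi(X_k)\}\le1+2\beta$.*

*Proof* (a) This is the minimal-solution argument of Feller (1940). Let $q(s,t,x)=\exp\{-\int_s^tH(x)/g_u(x)\,du\}$. Since $\partial_tg_t=\check H-(H/g_t)g_t$,
$$g_t(x)=g_0(x)q(0,t,x)+\int_0^t\check H(x)q(s,t,x)\,ds .\tag{1}$$
Suppose that the density of being at $x$ at time $t$, having made at most $k$ jumps, is at most $g_t(x)$. By (1), this is true for $k=0$. The first $k+1$ jumps then use $\lambda$ with intensity at most $\int w_\lambda^-=\beta_\lambda$, and arrive at $x$ with intensity at most $\check H(x)$. By (1), the supposition holds for $k+1$. Letting $k\to\infty$ proves (a).

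(b) Define $\check q$ like $q$, with $\check H$ in place of $H$. Then $q(s,t,x)/g_t(x)=\check q(s,t,x)/g_s(x)$. With $t_0=0$ and $t_{n+1}=1$, a path with $n$ jumps has density
$$g_0(x_0)g_1(x_n)\prod_{k=1}^n\frac{w_{\lambda_k}^-(x_{k-1})w_{\lambda_k}^+(x_k)}{\beta_{\lambda_k}}\prod_{k=0}^n\frac{q(t_k,t_{k+1},x_k)}{g_{t_{k+1}}(x_k)} .$$
The preceding identity turns this into the density of the reversed path for the algorithm with $g_0$ and $g_1$ interchanged. Both algorithms make finitely many jumps, by (a).

(c) The hazard at $x$ is at most $H(x)/(th^+(x))$. In logarithmic time it is therefore at most $H(x)/h^+(x)$. Given the first $k\ge1$ jumps, with $X_k=x$ and $H(x)>0$, it follows that the expectation of $(t_k/t_{k+1})^{1/2}\mathbb I[N>k]$ is at most
$$\Big(1+\frac{h^+(x)}{2H(x)}\Big)^{-1}\le e^{-\pi(x)/3}.$$
If $H(x)=0$, there is no further jump. Hence
$$Z_k=t_k^{-1/2}\exp\Big\{\frac13\sum_{i=1}^{k-1}\pi(X_i)\Big\}\mathbb I[N\ge k]$$
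is a non-negative supermartingale. By (a), $\mathbb EZ_1\le2\beta$, so $\mathbb P(\sup_kZ_k>y^2)\le2\beta/y^2$. Integrating over $y>1$ proves (c). □

Now let $E$ be an event of positive probability on which all vehicles belong to some fixed finite set. Let $b_\lambda$ be the expected number of uses of $\lambda$ given $E$, and let $\Lambda=\{\lambda:b_\lambda>0\}$. For $\lambda\in\Lambda$ define
$$z_\lambda=(b_\lambda/\beta_\lambda)^{1/2},\qquad v_\lambda=z_\lambda^2w_\lambda,$$
and put $z_\lambda=0$ otherwise. Set
$$F=\sum_\Lambda v_\lambda,\qquad h_\Lambda=\sum_\Lambda w_\lambda,\qquad \mathcal E_0=\log\frac{3+2\beta}{\mathbb P(E)}\ge1 .$$
The next lemma contains everything that we shall use about the process.

**Lemma 5** *For every bounded $f$ and all constants $c_\lambda$,*
$$\int Ff\le2\mathcal E_0+2\|f\|_\infty+\sum_\Lambda\int|v_\lambda|\,\Theta(f-c_\lambda).\tag{2}$$
*Moreover, there is a function $z\ge0$ such that*
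$$\int z^2|h_\Lambda|+\sum_\Lambda\int|w_\lambda|(z-z_\lambda)^2\lesssim\mathcal E_0 .\tag{3}$$

*Proof* Let $m_\lambda^-$ and $m_\lambda^+$ be the expected densities, given $E$, of departures and arrivals by vehicle $\lambda$. Both have integral $b_\lambda$. Their sums $m^\pm$ over $\lambda$ satisfy $\|m^+-m^-\|_1\le2$, since arrivals and departures cancel except at $X_0$ and $X_N$.

For a positive random variable $Z$, Jensen's inequality gives
$$\mathbb E(\log Z\mid E)\le\log\{\mathbb EZ/\mathbb P(E)\}.\tag{4}$$
Take uniformly bounded functions $\phi_\lambda$, and let $Z=\prod_{k\le N}e^{\phi_{\lambda_k}(X_k)}/\nu^+_{\lambda_k}(e^{\phi_{\lambda_k}})$. By Step 3, this is the limit of a non-negative martingale of mean 1. Applying (4) to it, and to its counterpart for the reversed run, we obtain
$$\sum_\Lambda\Big\{\int\phi_\lambda m_\lambda^\pm-b_\lambda\log\nu_\lambda^\pm(e^{\phi_\lambda})\Big\}\le\mathcal E_0 .$$
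Since $\log y\le y-1$ and $b_\lambda\nu_\lambda^\pm=v_\lambda^\pm$,
$$\sum_\Lambda\int\big\{\phi_\lambda m_\lambda^\pm-(e^{\phi_\lambda}-1)v_\lambda^\pm\big\}\le\mathcal E_0 .\tag{5}$$
Take $\phi_\lambda=\mp(f-c_\lambda)$, use $e^y-1\le y+\Theta(y)$, and add the two inequalities. The terms linear in $c_\lambda$ cancel, and (2) follows.

For (3), note that $\sup_y\{yp-(e^y-1)p'\}\ge(\sqrt p-\sqrt{p'})^2$ for $p,p'\ge0$. Optimising (5) pointwise, by truncation and monotone convergence, gives
$$\sum_\lambda\int\Big(\sqrt{m_\lambda^-}-z_\lambda\sqrt{w_\lambda^-}\Big)^2\le\mathcal E_0 .$$
The same argument applies to Step 2, where $\lambda_k$ has conditional distribution $w_\lambda^-(X_{k-1})/H(X_{k-1})$. It gives
$$\sum_\lambda\int\Big(\sqrt{m_\lambda^-}-\sqrt{m^-w_\lambda^-/H}\Big)^2\le\mathcal E_0 .$$
Both sums run over all vehicles.

Define $z=(m^-/\hat H)^{1/2}$. By Lemma 4(c) and (4), $\int z^2h^+=\int m^-\pi\le1+6\mathcal E_0$. Also
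$$\sum_\lambda\int\Big(\sqrt{m^-w_\lambda^-/H}-z\sqrt{w_\lambda^-}\Big)^2=\int m^-\big(1-\sqrt{1-\pi}\big)^2\le\int m^-\pi .$$
The triangle inequality now yields
$$\int z^2h^++\sum_\lambda\int w_\lambda^-(z-z_\lambda)^2\lesssim\mathcal E_0 .$$
By time reversal, the same holds with the signs interchanged and $\check z=(m^+/\hat H)^{1/2}$ in place of $z$. We may replace $\check z$ by $z$ there, because $h^-,\check H\le\hat H$ and $\int\hat H(z-\check z)^2\le\|m^+-m^-\|_1\le2$. Finally, $|h_\Lambda|\le|h|+\sum_{\lambda\notin\Lambda}|w_\lambda|$, and $z_\lambda=0$ outside $\Lambda$. This proves (3). □

## 5 The upper bound

Theorem 2 will follow from an inequality for runs that use a limited number of scales.

**Proposition 6** *Assume (i)–(iii) and $g_0,g_1>0$. Let $E$ be an event of positive probability on which all vehicles belong to a fixed finite set involving at most $L$ scales. Then*
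$$\mathbb E(N\mid E)\lesssim L^{2/3}\Big(L+\log\frac{3+2\beta}{\mathbb P(E)}\Big).$$

We keep the notation of Sect. 4, and write
$$b=\sum_\Lambda b_\lambda=\mathbb E(N\mid E),\qquad\mathcal E=L+\mathcal E_0,\qquad R=(b\mathcal E)^{1/2}.$$
We may assume that $b\ge\mathcal E$, so that $\mathcal E\le R$. The plan is to modify $F$ into a function whose $L_1$ norm is $O(\mathcal E)$ and whose square function has integral $O(R)$, and then apply Lemma 1.

### 5.1 Local masses

Sums over $\lambda$ and $\mu$ in this section run over $\Lambda$. Put
$$V=\sum_\lambda|v_\lambda|,\qquad e=\sum_\lambda|w_\lambda|(z-z_\lambda)^2,\qquad e_\lambda=\int|w_\lambda|(z-z_\lambda)^2 .$$
Then $\int V=2b$ and $\int e\lesssim\mathcal E$. Note that $\|v_\lambda\|_\infty$ is a constant multiple of $b_\lambda/\ell_\lambda$, and $\tilde F_\lambda^2$ is a constant multiple of $b_\lambda^2/\ell_\lambda$.

For a continuous function $w$ and $\kappa\in\mathbb Z^2$, let $[w]_\kappa$ be the value nearest to zero that $w$ takes on $I_\kappa$. Thus $[w_\mu]_\kappa=0$ unless $I_\kappa\subset I_\mu$ and $j_\kappa>j_\mu$. Define
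$$W_\kappa=\sum_\mu|[w_\mu]_\kappa|,\qquad A_\kappa=\sum_\mu|[v_\mu]_\kappa| .$$
If $W_\kappa>0$, then $z$ is square-integrable on $I_\kappa$, and we put $\zeta_\kappa=\int z\psi_\kappa$. Otherwise put $\zeta_\kappa=0$.

The wavelets with $|[w_\mu]_\kappa|>s$ are orthonormal on the set $\{|w_\mu|>s\}$. Apply Bessel's inequality to $z-z_\mu$ on this set, integrate over $s>0$ and sum over $\mu$. The result is
$$\sum_{\kappa\in\mathbb Z^2}W_\kappa\zeta_\kappa^2\le\int e\lesssim\mathcal E .\tag{6}$$

To allow for the oscillation of nearby wavelets, define for $\lambda\in\Lambda$ and $Y\subset\Lambda$
$$D_\lambda^Y=\sum_{\mu\in Y,\ \mu\sim\lambda}\frac{2^{-|j_\lambda-j_\mu|}\,b_\mu}{\max(\ell_\lambda,\ell_\mu)},\qquad D_\lambda=D_\lambda^\Lambda,\qquad B_\lambda=A_\lambda+D_\lambda .$$
In particular $B_\lambda\ge b_\lambda/\ell_\lambda>0$. Write $b(Y)=\sum_Yb_\lambda$. Counting the intervals at each scale that meet a given $I_\mu$ gives
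$$\sum_\lambda\ell_\lambda D_\lambda^Y\lesssim b(Y).\tag{7}$$
Since $\|v_\mu'\|_\infty\lesssim b_\mu/\ell_\mu^2$, we also have
$$\sum_{j_\mu\le j_\lambda}\max_{I_\lambda}\big|v_\mu-[v_\mu]_\lambda\big|\lesssim D_\lambda,\qquad\sum_{j_\mu\le j_\lambda}\max_{I_\lambda}|v_\mu|\lesssim B_\lambda .\tag{8}$$
For any $x$ and $s\ge0$, applying (8) to a finest-scale non-zero term of the following sum gives
$$\sum_{\lambda:\,B_\lambda\le s}|v_\lambda(x)|\lesssim s .\tag{9}$$

### 5.2 A square-function estimate

**Lemma 7** *Let $T=\sum_\lambda\tilde F_\lambda^2/B_\lambda$. Then $T\lesssim\mathcal E$ and $\|S(\tilde F)\|_1\lesssim R$.*

*Proof* Let $\tau=\sum v_\lambda^2/B_\lambda$, so that $\int\tau=T$. We apply (2) to a small multiple of
$$f=\sum_\lambda\tilde f_\lambda\psi_\lambda,\qquad\tilde f_\lambda=\tilde F_\lambda\int\frac{\psi_\lambda^2}{B_\lambda+\tau}.$$
We have $|v_\lambda|\lesssim B_\lambda$. By (9), the terms with $B_\lambda\le c\tau(x)$ therefore contribute at most half of $\tau(x)$, if $c$ is small. Hence
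$$\int Ff=\int\sum_\lambda\frac{v_\lambda^2}{B_\lambda+\tau}\gtrsim T .\tag{10}$$

As $\psi_\lambda^2$ is a probability density,
$$\tilde f_\lambda^2\le\int\frac{v_\lambda^2}{(B_\lambda+\tau)^2}\le\min\Big(\frac{\tilde F_\lambda^2}{B_\lambda^2},\ \int\frac{v_\lambda^2}{B_\lambda\tau}\Big).$$
The first bound gives $\sum B_\lambda\tilde f_\lambda^2\le T$. The second shows that $f$ and all its subsums satisfy the hypothesis of (F2). In particular $\tilde f_\lambda^2\lesssim\ell_\lambda$, so $\|f\|_\infty\lesssim L$.

Fix $\mu$, and split $f$ into a coarse part, with $j_\lambda<j_\mu$, and a fine part. The oscillation $o_\mu$ of the coarse part on $I_\mu$ satisfies
$$o_\mu\lesssim\sum_{\lambda\sim\mu,\ j_\lambda<j_\mu}2^{j_\lambda-j_\mu}\ell_\lambda^{-1/2}|\tilde f_\lambda|\lesssim1 .$$
By the Cauchy–Schwarz inequality, $\sum_\mu b_\mu o_\mu^2\lesssim\sum_\lambda D_\lambda\tilde f_\lambda^2\le T$.

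On the set $\{|v_\mu|>s\}$, the fine part equals its subsum over those $\lambda$ with $\max_{I_\lambda}|v_\mu|>s$. Apply (F2) and (F3) to that subsum and integrate over $s$. For small $\varepsilon$ this gives
$$\int|v_\mu|\,\Theta(2\varepsilon f_{\rm fine})\lesssim\varepsilon^2\sum_{j_\lambda\ge j_\mu}\tilde f_\lambda^2\max_{I_\lambda}|v_\mu| .$$
By (8), the sum of the right side over $\mu$ is $O(\varepsilon^2T)$.

Let $c_\mu$ be $\varepsilon$ times a value of the coarse part on $I_\mu$. By convexity of $\Theta$, we conclude that $\sum_\mu\int|v_\mu|\Theta(\varepsilon f-c_\mu)\lesssim\varepsilon^2T$. Now (2) and (10) give $\varepsilon T\lesssim\mathcal E+\varepsilon^2T$. Taking $\varepsilon$ to be a small constant proves $T\lesssim\mathcal E$.

Finally, $A_\lambda\le V$ on $I_\lambda$, so
$$S(\tilde F)^2\le\tau\Big(V+\sum_\lambda D_\lambda\mathbb I_{I_\lambda}\Big).$$
The second factor has integral $O(b)$ by (7). The Cauchy–Schwarz inequality completes the proof. □

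### 5.3 A covariance estimate

Define
$$p_\lambda=z_\lambda(z-z_\lambda)w_\lambda,\qquad\rho_\lambda=\int p_\lambda .$$
The Cauchy–Schwarz inequality gives
$$|\rho_\lambda|\le\|p_\lambda\|_1\le(2b_\lambda e_\lambda)^{1/2},\tag{11}$$
and hence $\sum|\rho_\lambda|\lesssim R$. We need to replace $R$ here by $\mathcal E$.

**Lemma 8** $\sum_\lambda|\rho_\lambda|\lesssim\mathcal E$.

*Proof* We shall show that $z_\lambda^2W_\lambda\ge B_\lambda/64$, except on a set of vehicles of total mass $O(\mathcal E)$.

First we claim that
$$\sum_{\mu\sim\lambda}\frac{2^{-|j_\lambda-j_\mu|}\,\ell_\mu}{\max(\ell_\lambda,\ell_\mu)}A_\mu\lesssim B_\lambda .\tag{12}$$
The weights multiplying $A_\mu$ have bounded sum. Expand $A_\mu=\sum_{\kappa\in\Lambda}\min_{I_\mu}|v_\kappa|$. For $j_\kappa\le j_\lambda$, use $\min_{I_\mu}|v_\kappa|\le\max_{I_\lambda}|v_\kappa|$ and (8). For $j_\kappa>j_\lambda$, a non-zero term requires $\kappa\sim\lambda$ and $j_\mu>j_\kappa$. At each such scale, $\sum_\mu\ell_\mu\min_{I_\mu}|v_\kappa|\le2b_\kappa$. So $\kappa$ contributes $O(2^{j_\lambda-j_\kappa}b_\kappa/\ell_\lambda)$, and these contributions sum to $O(D_\lambda)$. This proves (12).

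Let $Y=\{\lambda:b_\lambda>c_0\ell_\lambda A_\lambda\}$. If the constant $c_0$ is small, (12) shows that vehicles outside $Y$ contribute at most $B_\lambda/2$ to $D_\lambda$. Therefore
$$B_\lambda\le2(A_\lambda+D_\lambda^Y),\qquad\lambda\in\Lambda .\tag{13}$$
By (7) and (13), $\sum_Y\ell_\lambda B_\lambda\lesssim b(Y)$. Hence
$$b(Y)^2\le\sum_Y\frac{b_\lambda^2}{\ell_\lambda B_\lambda}\sum_Y\ell_\lambda B_\lambda\lesssim T\,b(Y),$$
and $b(Y)\lesssim\mathcal E$ by Lemma 7.

Let $Y_1=\{\lambda:B_\lambda>4A_\lambda\}$. On $Y_1$, (13) gives $b_\lambda\le\ell_\lambda B_\lambda\le4\ell_\lambda D_\lambda^Y$. Thus $b(Y_1)\lesssim\mathcal E$, by (7).

Let $Y_2=\{\lambda\notin Y_1:A_\lambda>16z_\lambda^2W_\lambda\}$, and take $\lambda\in Y_2$ and $x\in I_\lambda$. From $z_\mu^2\le2z(x)^2+2(z(x)-z_\mu)^2$ we get
$$A_\lambda\le2z(x)^2W_\lambda+2e(x).$$
If $z(x)\le2z_\lambda$, it follows that $B_\lambda\le4A_\lambda\le16e(x)$. If $z(x)>2z_\lambda$, then $|v_\lambda(x)|\le|w_\lambda(x)|(z(x)-z_\lambda)^2$. Using (9) for the first case, we obtain $\sum_{Y_2}|v_\lambda|\lesssim e$. So $b(Y_2)\lesssim\mathcal E$.

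By (11), the vehicles in $Y_1\cup Y_2$ contribute $O(\mathcal E)$ to $\sum|\rho_\lambda|$. Every other vehicle has $z_\lambda^2W_\lambda\ge B_\lambda/64$, and so
$$|\rho_\lambda|=z_\lambda|\tilde h_\lambda\zeta_\lambda|\le W_\lambda\zeta_\lambda^2+\frac{\tilde F_\lambda^2}{z_\lambda^2W_\lambda}\le W_\lambda\zeta_\lambda^2+\frac{64\tilde F_\lambda^2}{B_\lambda}.$$
Sum this using (6) and Lemma 7. □

### 5.4 Proof of Proposition 6

Expanding $z^2$ about $z_\lambda$ gives
$$z^2h_\Lambda=F+2\sum_\lambda p_\lambda+\sum_\lambda(z-z_\lambda)^2w_\lambda .$$
By (3) and Lemma 8, it follows that
$$G:=F+2\sum_\lambda(p_\lambda-\rho_\lambda\psi_\lambda^2)\quad\text{satisfies}\quad\|G\|_1\lesssim\mathcal E .\tag{14}$$

*The coefficients of $G$.* For $\kappa\in\mathbb Z^2$, define the paraproduct coefficients $\Pi_\kappa$ and the remainders $r_\kappa$ by
$$d_\kappa=\sum_\lambda z_\lambda[w_\lambda]_\kappa,\qquad\Pi_\kappa=d_\kappa\zeta_\kappa,\qquad\tilde G_\kappa=\tilde F_\kappa+2\Pi_\kappa+2r_\kappa .$$
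We claim that
$$\sum_{\kappa\in\mathbb Z^2}\ell_\kappa^{1/2}|r_\kappa|\lesssim R .\tag{15}$$
Consider the contribution of one $\lambda$ to the terms at one scale $j$.

If $j\le j_\lambda$, then $[w_\lambda]_\kappa=0$. The function $p_\lambda-\rho_\lambda\psi_\lambda^2$ is supported in $I_\lambda$ and has integral zero, so the contribution is $O(2^{j-j_\lambda}\|p_\lambda\|_1)$.

If $j>j_\lambda$, the term $\rho_\lambda\psi_\lambda^2$ contributes $O(2^{j_\lambda-j}|\rho_\lambda|)$, by integration by parts. The rest comes from
$$\int p_\lambda\psi_\kappa-z_\lambda[w_\lambda]_\kappa\zeta_\kappa=z_\lambda\int(z-z_\lambda)(w_\lambda-[w_\lambda]_\kappa)\psi_\kappa .$$
On $I_\kappa$, the difference $|w_\lambda-[w_\lambda]_\kappa|$ is at most both $|w_\lambda|$ and $C2^{j_\lambda-j}\|w_\lambda\|_\infty$, and so at most their geometric mean. The Cauchy–Schwarz inequality on $I_\lambda$ then bounds the contribution by $C2^{(j_\lambda-j)/2}(b_\lambda e_\lambda)^{1/2}$. Summing over $j$ and $\lambda$, and using (11), proves (15).

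Since $d_\kappa^2\le A_\kappa W_\kappa$, we have $S(\Pi)^2\le V\sum_\kappa W_\kappa\zeta_\kappa^2\psi_\kappa^2$. Thus $\|S(\Pi)\|_1\lesssim R$ by (6). Together with (15) and Lemma 7, this gives
$$\|S(\tilde G)\|_1\lesssim R .\tag{16}$$

*The mass of the paraproduct.* Let $\kappa\in\Lambda$ have $W_\kappa>0$, and let $\bar z$ be the mean of the $z_\lambda$ with weights $|[w_\lambda]_\kappa|$. Then $|d_\kappa|\le\bar zW_\kappa$, so
$$\frac{d_\kappa^2}{W_\kappa}\le\bar z|d_\kappa|\le\Big|\sum_\lambda[v_\lambda]_\kappa\Big|+\Big(A_\kappa\sum_\lambda|[w_\lambda]_\kappa|(\bar z-z_\lambda)^2\Big)^{1/2}.$$
The last sum can only increase if $\bar z$ is replaced by $z(x)$. Write $F_j=\sum_{j_\lambda\le j}v_\lambda$. By (8), for $x\in I_\kappa$,
$$d_\kappa^2/W_\kappa\le|F_{j_\kappa}(x)|+CD_\kappa+\{V(x)e(x)\}^{1/2}.$$
By (F1) and Lemma 7, $\|F_j\|_1\lesssim R$. Lemma 7 also shows that each scale contributes $O(R)$ to $b$, so $b\lesssim LR$. Integrating over $I_\kappa$, summing and using (7), we obtain $\sum_{\kappa\in\Lambda}\ell_\kappa d_\kappa^2/W_\kappa\lesssim LR$. With (6) this gives
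$$\sum_{\kappa\in\Lambda}\ell_\kappa^{1/2}|\Pi_\kappa|\lesssim(L\mathcal ER)^{1/2}.\tag{17}$$

*Conclusion.* Let $f=\sum_\lambda\operatorname{sign}(\tilde F_\lambda)\ell_\lambda^{1/2}\psi_\lambda$. Then $\int Ff=2b/\|\psi\|_1$. By (15) and (17),
$$b\lesssim\Big|\int Gf\Big|+R+(L\mathcal ER)^{1/2}.$$
Split $f$ as in Lemma 1. By (14), (16) and (F1),
$$\Big|\int Gf\Big|\lesssim\mathcal E(\sigma L+1/\sigma)+R/\sigma\lesssim\sigma L\mathcal E+R/\sigma .$$
Choosing $\sigma=(R/L\mathcal E)^{1/2}$ gives $b\lesssim R+(L\mathcal ER)^{1/2}$. Since $R=(b\mathcal E)^{1/2}$, either $b\lesssim\mathcal E$ or $b^{3/2}\lesssim L\mathcal E^{3/2}$. In both cases $b\lesssim L^{2/3}\mathcal E$. □

### 5.5 Proof of Theorem 2

Let $J=\lfloor\varepsilon n^{3/5}\rfloor$. By Lemma 4(a) and (iii), the probability of ever using a vehicle with $|j_\lambda|>J$ is $O(2^{-\gamma J})$.

Let $E$ be the event that $N\ge n$ and no such vehicle is used. It is an increasing union of events to which Proposition 6 applies with $L=2J+1$. Thus
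$$\mathbb P(E)\le(3+2\beta)\exp(L-cnL^{-2/3}).$$
For a small fixed $\varepsilon$ and all large $n$, the exponent is at most $-n^{3/5}$. This proves the theorem for positive densities.

In general, replace each $g_i$ by $(1-\epsilon)g_i+\epsilon\varphi$, where $\varphi$ is a Normal density. Steps 2 and 3 are unchanged, and the constants above are uniform in $\epsilon$. As $\epsilon\to0$, the initial law converges in total variation. Given the sequence of positions, generate the waiting times by inversion from fixed uniform variables. Each jump time less than 1 is then the limit of the corresponding perturbed times. Since $\{N\ge n\}=\{t_n<1\}$, Fatou's lemma transfers the bound. □

## 6 An example attaining the bound

We now prove Theorem 3. For each large integer $m$ we construct a block in which a particle makes $m^5$ jumps with probability at least $e^{-Cm^3}$. Put
$$\eta=1/m,\qquad K=m^2,\qquad L=m^3,\qquad n=m^5 .$$
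Constants in this section do not depend on $m$.

### 6.1 A multiplicative block

Let $a'\ge a$ be a power of 2, and let $\Psi$ be the 1-periodic function equal to $\psi(a'x)$ on $[0,1]$. Let $Q\ge4$ be a power of 2, fixed below. A *cell of level $k$* is an interval $Q^{-k}[i,i+1)$ in $[0,1)$, and $E_k$ denotes averaging over these cells. For $k\ge0$ define recursively on $[0,1)$
$$M_k=E_k\Big(1+\sum_{j<k}w^{[j]}\Big),\qquad w^{[k]}(x)=\eta M_k(x)\Psi(Q^kx),$$
and put $M=1+\sum_{k<L}w^{[k]}$.

On each cell of level $k<L$, the function $w^{[k]}$ is a multiple of a single wavelet, which we call a vehicle of level $k$. Also $M_k=E_kM$ for $k\le L$. So $(M_k)$ is a martingale under Lebesgue measure, with $M_0=1$.

The oscillation of $w^{[j]}$ on a cell of level $k>j$ is $O(\eta M_jQ^{j-k})$. By induction, for large $m$,
$$\frac{M_{k+1}}{M_k}=1+\eta\{\Psi(Q^kx)+O(1/Q)\}\in[\tfrac12,2],\qquad\frac M{M_L}=1+O(\eta).\tag{18}$$
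In particular $M>0$. Fix $Q$ large enough that the first ratio has conditional variance at least $c\eta^2$, and that $\Psi\ge c$ on some cell $I_0$ of level 1. Taylor's theorem gives
$$E_k(M_{k+1}/M_k)^6\le1+C/K,\qquad E_k(M_{k+1}/M_k)^{1/2}\le1-c/K .\tag{19}$$
By Doob's inequality,
$$E_j\max_{j\le k\le\min(j+K,L)}(M_k/M_j)^6\lesssim1 .\tag{20}$$

Let $k^*(x)$ be the first index in $[0,L]$ that maximises $M_k(x)$. We claim that
$$\int M_j\,\mathbb I[\,|k^*-j|\ge iK\,]\lesssim e^{-ci},\qquad 0\le j\le L,\quad i\ge0 .\tag{21}$$
Consider a window of at most $K$ consecutive indices, on one side of $j$ and at distance at least $iK$ from it. Let $M^*$ be the maximum of $M_k$ over the window. If $k^*$ lies in the window, then $M_j\le(M_jM^*)^{1/2}$. Use (20) within the window, and the second inequality of (19) across the gap. On either side of $j$ this gives $\int(M_jM^*)^{1/2}\lesssim e^{-ci}$. Summing over windows proves (21).

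### 6.2 Long runs within a block

In this subsection $w_\lambda$, $\beta_\lambda$, $\nu_\lambda^\pm$ and $H$ refer to the finite expansion of $M-1$. Fix a constant $C_1>0$, and define
$$\Gamma=C_1m^4(1+M_L),\qquad(\mathcal T\phi)(x)=\frac{\sum_\lambda w_\lambda^-(x)\nu_\lambda^+(\phi)}{H(x)+\Gamma(x)} .$$
The operator $\mathcal T$ performs Steps 2 and 3, with a killing term $\Gamma$ that will account for the passage of time.

**Lemma 9** *For all large $m$, $\int_0^1\mathcal T^n1\ge e^{-Cm^3}$, where $C$ depends only on $\psi$ and $C_1$.*

*Proof* Let $\theta=C_0/m^2$, where $C_0$ is a large constant. We first show that $\mathcal T^n1>e^{-\theta n}$ somewhere.

Suppose not. Then $\phi=\sum_{i=0}^{n-1}e^{\theta i}\mathcal T^i1$ satisfies $e^\theta\mathcal T\phi\le\phi$. Put $f=\log\phi$ and $\Phi_\lambda=\log\nu_\lambda^+(e^f)$. We have
$$0\le f\le C_0m^3+\log n,\qquad\sum_\lambda w_\lambda^-e^{\theta+\Phi_\lambda-f}\le H+\Gamma .\tag{22}$$

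*Weighting the middle levels.* Define
$$\omega_k=\frac{K+\min(k,L-k)}L,\qquad U_k=\omega_k^6,\qquad u(x)=U_{k^*(x)} .$$
For a vehicle of level $k$, write $U_\lambda=U_k$ and $b_\lambda=U_\lambda\beta_\lambda$. Since $\int M_k=1$, the sum $\sum b_\lambda$ lies between two constant multiples of $\eta L=m^2$.

For $U,u>0$ we have $ue^y\ge U\{1+y+\log(u/U)\}$ and $u-U+U\log(U/u)\le(U-u)^2/u$. Multiplying the second inequality of (22) by $u$ and integrating therefore gives
$$\theta\sum_\lambda b_\lambda+\sum_\lambda b_\lambda\{\Phi_\lambda-\nu_\lambda^-(f)\}\le\sum_\lambda\int w_\lambda^-\frac{(U_\lambda-u)^2}u+\int u\Gamma .\tag{23}$$
If $|k-j|\le iK$, then $|\omega_k-\omega_j|\le i/m\le i\omega_k$, and so $(U_j-U_k)^2/U_k\lesssim(1+i)^{12}m^{-2}$. By (21), the first term on the right of (23) is $O(\eta Lm^{-2})=O(1)$. Applying (21) with $j=0$ and $j=L$ gives $\int u(1+M_L)\lesssim m^{-6}$. Hence the whole right side of (23) is $O(1)$.

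*Cancelling the drift.* We bound the second sum in (23) from below by tilting the landing distributions. Let $\chi_j$ be the indicator that the fractional part of $Q^jx$ lies in $I_0$. These are independent Bernoulli variables of mean $1/Q$, and $\chi_j$ is constant on cells of level $j+1$. For $K\le k<L$ put
$$y_k=\sum_{j=k-K}^{k-1}\chi_j,\qquad\bar y_k=\max\Big(y_k,\frac K{2Q}\Big).$$
With $v^{[k]}=U_kw^{[k]}$, define for $0\le j<L$
$$\xi_j=\frac{\chi_j}{v^{[j]}}\sum_{\substack{j<k\le j+K\\K\le k<L}}\frac{v^{[k]}}{\bar y_k},$$
taking $\xi_j=0$ where $\chi_j=0$. We need three properties of these functions.

First, for every vehicle $\lambda$ of level $j$,
$$\nu_\lambda^+(\xi_j)=0.\tag{24}$$
Indeed, $\chi_j/\bar y_k$ is constant on cells of level $k$, and $E_kv^{[k]}=0$.

Second, for the same vehicles,
$$\nu_\lambda^+(\xi_j^6)\lesssim m^{-6}.\tag{25}$$
To prove this, work with normalised Lebesgue measure on the cell of $\lambda$, with respect to which $\nu_\lambda^+$ has bounded density. We have $|\xi_j|\lesssim|\sum_kc_k\Psi(Q^kx)|$, where $c_k=U_kM_k/(U_jM_j\bar y_k)$ is constant on cells of level $k$. By (20), $\|c_k\|_6\lesssim1/K$. Write
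$$\Psi(Q^kx)=\sum_{i\ge0}(E_{k+i+1}-E_{k+i})\Psi(Q^kx),$$
where the $i$th term is uniformly $O(Q^{-i})$. For fixed $i$, the products of these terms with $c_k$ are martingale differences in $k$. Martingale differences $\Delta_k$ satisfy $\|\sum\Delta_k\|_6\lesssim(\sum\|\Delta_k\|_6^2)^{1/2}$ (Burkholder 1973). Summing over $i$ gives $\|\xi_j\|_6\lesssim K^{-1/2}$, which proves (25).

Third,
$$\Big\|\sum_{k<L}v^{[k]}-\sum_{j<L}(v^{[j]})^+\xi_j\Big\|_1\lesssim m^{-5}.\tag{26}$$
The second sum equals $\sum_{K\le k<L}v^{[k]}y_k/\bar y_k$. The levels $k<K$ therefore contribute $O(\eta Km^{-6})=O(m^{-5})$. For $k\ge K$, the event $y_k<K/(2Q)$ has conditional probability at most $e^{-cK}$ on each cell of level $k-K$. By (20) and the Cauchy–Schwarz inequality, these levels contribute $O(\eta Le^{-cK/2})$. This proves (26).

For $\rho\ge0$ and real $y$, we have $\rho y\le(\rho-1)^2+e^y-1$. Apply this with $\rho=(1-\xi_j)^+$ and $y=f-\Phi_\lambda$, and integrate against $\nu_\lambda^+$. Using (24), $|y|\le\|f\|_\infty$ and $(\xi_j-1)^+\le\xi_j^6$, we find
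$$\Phi_\lambda\ge\nu_\lambda^+\{(1-\xi_j)f\}-\nu_\lambda^+(\xi_j^2)-\|f\|_\infty\nu_\lambda^+(\xi_j^6).$$
Subtract $\nu_\lambda^-(f)$, multiply by $b_\lambda$ and sum. By (25) and (26),
$$\sum_\lambda b_\lambda\{\Phi_\lambda-\nu_\lambda^-(f)\}\ge-C-Cm^{-4}\|f\|_\infty .$$

*Conclusion.* Substitution in (23) gives
$$C_0\lesssim1+m^{-4}(C_0m^3+\log n).$$
This is false if we first choose $C_0$, and then $m$, sufficiently large.

Hence $\mathcal T^n1>e^{-\theta n}$ somewhere, and some vehicle has $\nu_\lambda^+(\mathcal T^{n-1}1)>e^{-C_0m^3}$. By (18), $\beta_\lambda\gtrsim\eta(2Q)^{-L}$ and $H+\Gamma\lesssim m^42^L$. Keeping only this vehicle in the first application of $\mathcal T$ proves the lemma. □

### 6.3 Proof of Theorem 3

Let $\alpha$ be a large constant. For large $m$, define $x_m>1$ by $g_0(x_m)=e^{-\alpha m^3}$. Choose a dyadic interval $J_m\ni x_m$ with length between $1/(2x_m)$ and $1/x_m$. These intervals are disjoint for $m\ge m_0$, say. If $\varepsilon_m=\inf_{J_m}g_0$, then $g_0\lesssim\varepsilon_m$ on $J_m$.

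On $J_m$, let $h$ be $\varepsilon_m(M-1)$, with the $m$th block transferred from $[0,1)$ by the increasing affine map. Elsewhere let $h=0$. The affine maps take wavelets of the basis to multiples of wavelets of the basis. So $h$ is a locally finite wavelet sum and belongs to $C^r$. The function $g_1=g_0+h$ is a probability density, and is positive since $g_1\ge\varepsilon_mM$ on $J_m$.

By (18), the derivatives of $h$ of orders $0,\dots,r$ are at most $\varepsilon_me^{Cm^3}x_m^r$ on $J_m$, where $C$ depends only on $\psi$ and $r$. Choose $\alpha$ with $\delta\alpha>C+1$, and increase $m_0$ if necessary. Then these derivatives are bounded by $g_0^{1-\delta}$.

A particle starting in $J_m$ remains there. In the coordinates of the block, $g_t/\varepsilon_m\le C_1(1+M_L)$ for all $t$ and a constant $C_1$. The hazard is therefore at least $m^4H/\Gamma$. The choices in Steps 2 and 3 do not depend on time. So $N\ge n$ is at least as likely as the event $t'_n<1$, where $t'_n$ is the time of the $n$th jump of the slower process with hazard exactly $m^4H/\Gamma$.

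An exponential waiting time with this rate has Laplace transform $H/(H+\Gamma)$ at $m^4$. For a uniform starting point, Lemma 9 gives
$$\mathbb P(t'_n<1)\ge\mathbb Ee^{-m^4t'_n}-e^{-m^4}=\int_0^1\mathcal T^n1-e^{-m^4}\ge\tfrac12e^{-Cm^3}$$
for large $m$. Now $g_0\ge\varepsilon_m$ on $J_m$, and $\varepsilon_m|J_m|\ge e^{-2\alpha m^3}$. Hence, with a larger constant,
$$\mathbb P(N\ge m^5,\ X_0\in J_m)\ge e^{-Cm^3}\tag{27}$$
for all large $m$. Monotonicity of $\mathbb P(N\ge n)$ in $n$ completes the proof. □

## 7 Practical considerations

### 7.1 Parallel runs and jump budgets

**Corollary 10** *Assume (i)–(iii), and let $N_P^*$ be the largest number of jumps among $P\ge2$ independent particles. The following hold, with constants that may depend on the densities.*

*(a) $\mathbb EN_P^*\le C(\log P)^{5/3}$. For the pair in Theorem 3, $\mathbb P\{N_P^*\ge c(\log P)^{5/3}\}\to1$ as $P\to\infty$.*

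*(b) For small $\epsilon>0$, a budget of $C\{\log(1/\epsilon)\}^{5/3}$ jumps completes a run with probability at least $1-\epsilon$. For the pair in Theorem 3, a budget of this order is necessary.*

*Proof* For the first assertion, sum the bound $\mathbb P(N_P^*\ge n)\le\min(1,CPe^{-cn^{3/5}})$ over $n$. For the second, choose $c$ so that each particle makes at least $c(\log P)^{5/3}$ jumps with probability at least $P^{-1/2}$ when $P$ is large, and use independence. Part (b) restates Theorems 2 and 3. □

### 7.2 Range of scales

In an implementation, the vehicles in Step 2 and in the sum $H$ are restricted to a range $|j|\le J$, while $g_t$ is evaluated directly. Each retained vehicle has the same rate $w_\lambda^-/g_t$ as before. The restricted and unrestricted runs can therefore be coupled until the latter first uses an omitted vehicle. Under (i)–(iii), the number $N_J$ of jumps of the restricted algorithm thus satisfies
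$$\mathbb P(N_J\ge n)\le Ce^{-cn^{3/5}}+C2^{-\gamma J}.$$

In the example, the $m$th block involves only scales between 0 and $Cm^3$. So (27) also holds for the restricted algorithm when $J\ge Cm^3$. Consequently, if $J$ is at least a sufficiently large multiple of $\log P$, the slowest of $P$ restricted runs still makes of order $(\log P)^{5/3}$ jumps, with probability tending to 1.

## 8 Conclusions

For one-dimensional sWMC with exact coefficients and a compactly supported $C^1$ orthonormal wavelet, geometric decay of the wavelet expansion gives a running time whose worst-case tail exponent is exactly $3/5$. The running time therefore has moments of all orders, and the slowest particle in a parallel run needs only polylogarithmically many jumps. The geometric tail of Rejection Sampling is not attainable in general, whatever the smoothness or number of vanishing moments of the wavelet.

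The lower bound concerns a specially constructed target, and particular targets may have much lighter tails. We have not treated estimated coefficients or several dimensions.

## Appendix: Proof of Lemma 1

We follow the constructive approach of Coifman et al. (1983) to the Garnett–Jones theorem. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For a positive weight $\omega$, put $\langle\omega\rangle=\sup_I\omega_I(1/\omega)_I$. We use two published results.

- The norm of $\mathcal M$ on $L_2(\omega\,dx)$ is at most an absolute constant times $\langle\omega\rangle$ (Buckley 1993).
- If $0<\mathcal M\phi<\infty$ almost everywhere, then $\|\log\mathcal M\phi\|_*$ is at most an absolute constant (Coifman and Rochberg 1980).

Fix an interval $I$, and consider the martingale formed by averaging $f$ over successive bisections of $I$. The part of $f$ at scale $j$ is bounded by a constant and has derivative $O(2^j)$. Its average over an interval of length $\ell$ is $O(2^{-j}/\ell)$, since only wavelets meeting an endpoint contribute. It therefore adds $O\{\min(2^j\ell,2^{-j}/\ell)\}$ to the martingale difference at length $\ell$.

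It follows that the supremum norms of the differences are each $O(1)$ and have sum $O(L)$. The exponential bound of Azuma (1967) shows that $e^{\pm\sigma(f-f_I)}$ has average at most $e^{C\sigma^2L}$ on $I$. Thus the weight $\omega=e^{\sigma f}$ satisfies $\langle\omega\rangle\le e^{C\sigma^2L}$.

By Buckley's bound, the sublinear operator
$$\mathcal U\phi=\omega^{1/2}\mathcal M(\phi\omega^{-1/2})+\omega^{-1/2}\mathcal M(\phi\omega^{1/2})$$
has norm at most $A=Ce^{C\sigma^2L}$ on $L_2(\mathbb R)$. Choose a positive $\phi_0\in L_2$, and let $\phi=\sum_{k\ge0}(2A)^{-k}\mathcal U^k\phi_0$. Then $\mathcal U\phi\le2A\phi$. So the functions $\omega_\pm=\phi\omega^{\pm1/2}$ satisfy
$$\omega_\pm\le\mathcal M\omega_\pm\le2A\omega_\pm,\qquad\omega=\omega_+/\omega_-$$
almost everywhere. Put $f_2=\sigma^{-1}(\log\mathcal M\omega_+-\log\mathcal M\omega_-)$ and $f_1=f-f_2$. The Coifman–Rochberg theorem gives $\|f_2\|_*\lesssim1/\sigma$, and the displayed inequalities give
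$$\|f_1\|_\infty\le\sigma^{-1}\log(2A)\lesssim\sigma L+1/\sigma .\qquad\square$$
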